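\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\bad}{\operatorname{bad}}

\title{Universal compression of infinite random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryabko (2017) asked whether a stationary infinite random graph can be compressed to its entropy when its distribution is unknown. This paper gives a criterion. The samples considered have a small boundary and do not over-represent rare events. It is shown that their information per vertex converges as soon as it is bounded, and that an arbitrary set of distributions of finite entropy has a universal code if and only if some code spends a bounded number of bits per vertex on each of them. This covers planar graphs, graphs with an excluded minor and graphs of polynomial growth. For samples taken along a random walk, almost sure convergence to the entropy is obtained for these classes, and for all graphs in which the return time, when finite, has a logarithmic moment. No weaker moment is enough; in particular, no code is universal for all stationary graphs.
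\end{abstract}

\section{Introduction}
Storing a large network and learning from it are closely related tasks. A code that is as short as the true distribution allows has to exploit every statistical regularity of the data. For time series such codes exist under very weak assumptions: each stationary ergodic sequence over a finite alphabet has an entropy rate, and a single algorithm, such as that of \citet{ZL}, attains it for all of them. \citet{Ryabko} proposed the stationary random graphs of \citet{BC} as an equally weak model for network data and developed hypothesis testing for them. He singled out compression as an open problem: can these graphs, too, be compressed to their entropy by someone who does not know their distribution?

The results on testing were obtained from those on time series by following a random walk. Compression meets a new obstacle. Two pieces of a sequence are put together at no cost, which is why entropy is subadditive and why block codes work. To put pieces of a graph together one has to say which vertices are joined, and in a sample with $n$ vertices one edge may cost $\log n$ bits. Thus \emph{a set of edges too sparse to show in any frequency can carry more information than the rest of the sample}. It is not even clear that there is an entropy per vertex to be attained.

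A similar difficulty is caused by rare letters in time series over a countable alphabet. There it was resolved by \citet{Kieffer78}: a family of stationary sources with finite one-letter entropy has a universal code if and only if some code for single letters has finite expected length under each source. In other words, if the data can be stored at a finite rate, then it can be stored at the optimal rate.

The main result of this paper is that the same principle holds for graphs. We consider samples, called representative, that have a small boundary and in which rare events remain rare. If their information per vertex is bounded, then it converges to a constant that does not depend on the sampling (Theorem~\ref{th:ent}). A set of such distributions has a universal code if and only if it has a code of finite rate (Theorem~\ref{th:crit}). No structural assumption is made on the graphs or on the set. For hypotheses defined by forbidden bridgeless subgraphs the criterion becomes a count: a universal code exists if and only if there are at most exponentially many allowed connected graphs of each size. Samples with a small boundary exist only in amenable graphs, so we also treat sampling along a random walk, which is always available. There we obtain almost sure convergence under a moment condition on the return time, and show that the condition is sharp (Theorems~\ref{th:walk} and~\ref{th:no}).

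\medskip
\noindent{\bf Related work: entropy and compression of graphs.}
When the graph is a fixed amenable Cayley graph and only the marks are random, the entropy theorem is due to \citet{Kieffer75}. For a random geometry, optimal codes are known for particular models, such as Erd\H os--R\'enyi graphs \citep{CS} and various sources of trees \citep{ZYK,MNSW}. The most general result is that of \citet{DA}, who compress sequences of finite labelled graphs to the entropy of their local limit in the sense of \citet{BoCa}. That entropy is a correction to a main term of order $n\log n$, and it equals $-\infty$ unless the limit is a tree. It therefore does not measure the information in, say, a random triangulation. For graphs with small separators there are codes of linear length \citep{BBK}, and for several planar classes codes that are optimal in the worst case \citep{HKL}. These guarantees do not adapt to the source. The entropy of the range of a random walk in a known group is studied by \citet{BKYY} and \citet{CXZ}.

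The proofs use the packing and quasi-tiling methods of \citet{OW83,OW87}. The use of sparse connected subgraphs when the growth is superlinear, with linear growth treated separately, goes back to the work of \citet{Austin} on orbit equivalence. Coding small pieces by their frequencies is the method of \citet{MNSW} for trees. What has to be added is a proof that the pieces can be reassembled at a negligible cost.

\section{Setup: Infinite random graphs and codes}
We use the model of \citet{Ryabko}. Graphs are simple and undirected, with degrees at most $M$. A \emph{network} is a graph whose vertices carry marks from a fixed finite set. A subnetwork is a subgraph, not necessarily induced, with the inherited marks. We write $|S|$ for the number of vertices of $S$, $d$ for the graph distance and $B(x,r)$ for a ball. Logarithms are binary.

Isomorphism classes of rooted connected networks $(G,o)$ form a compact space. Its topology is generated by the countably many \emph{local} events, those determined by a ball around the root. Let $\mu$ be a distribution on infinite rooted connected networks, and let $O_1=o,O_2,\dots$ be the simple random walk on $G$. Then $\mu$ is called \emph{stationary ergodic} if the shift along the walk preserves the law of $(G,(O_t)_{t\ge1})$ and is ergodic. The set of these distributions is denoted $\cE$.

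A distribution $\nu$ is \emph{unimodular} if it obeys the mass transport principle
\[
\Ex_\nu\sum_x f(G,o,x)=\Ex_\nu\sum_x f(G,x,o)\qquad\text{for all Borel }f\ge0 .
\]
It is ergodic if all events that do not depend on the root have probability 0 or 1. The following facts can be found in \citet{AL}.

\begin{proposition}\label{pr:uni}
\begin{itemize}
\item[(i)] Weak limits of finite random networks, rooted uniformly at random, are unimodular.
\item[(ii)] A unimodular distribution biased by the degree of the root is stationary.
\item[(iii)] Under a unimodular distribution, what holds a.s.\ at the root holds a.s.\ at all vertices, and the number of ends is a.s.\ $0$, $1$, $2$ or $\infty$.
\item[(iv)] If $\nu$ is unimodular and ergodic, then no other unimodular distribution is absolutely continuous with respect to $\nu$.
\end{itemize}
\end{proposition}

A \emph{code} assigns binary words, none a prefix of another, to the isomorphism classes of finite connected networks. We denote a code and its length function by the same letter, say $\ell$. For a disconnected $F$, we let $\ell(F)$ be the sum over the components. If a random finite connected network $S$ has law $P$, then Kraft's inequality gives the well-known bound \citep{Barron}
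\begin{equation}\label{eq:barron}
\Prob\big(-\log P(S)\ge \ell(S)+t\big)\le 2^{-t}.
\end{equation}
Conversely, for every measure $P$ of mass at most 1 there is a code with $\ell\le 2-\log P$. A positive integer $i$ can be written in a self-delimiting way with at most $2\log i+1$ bits. Hence codes $\ell_1,\ell_2,\dots$ can be \emph{merged} into one of length at most $\min_i(\ell_i+2\log i+1)$. Likewise, a non-decreasing sequence of $j\ge1$ integers from $\{1,\dots,N\}$ can be written, through its increments, with $O(j\log(2+N/j))$ bits.

\section{Sampling, frequencies}
For a finite subnetwork $S$ of $G$, the \emph{boundary} $\partial S$ is the set of vertices whose degree in $S$ is smaller than their degree in $G$. Since $G$ is infinite and connected, each component of $S$ meets $\partial S$. The frequency of a Borel event $E$ in $S$ is
\[
\fr_S(E):=|\{x\in S:(G,x)\in E\}|/|S| .
\]

\begin{definition}[representative samples]
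Let $(G,o)$ have distribution $\mu\in\cE$. A sequence of random finite connected subnetworks $S_n\subset G$, which may depend on $(G,o)$ and on additional randomness, is \emph{representative} if
\begin{itemize}
\item[(R1)] $|\partial S_n|/|S_n|\to0$ in probability, and
\item[(R2)] for every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that $\Ex\fr_{S_n}(E)\le\epsilon$ whenever $\mu(E)\le\delta$ and $n\ge n_0$.
\end{itemize}
\end{definition}

Note that (R1) implies $|S_n|\to\infty$ in probability. Let $\nu$ be the distribution whose density with respect to $\mu$ is proportional to $1/\deg(o)$. The two differ by a factor of at most $M$, so either can be used in (R2).

\begin{proposition}\label{pr:freq}
If $(S_n)$ is representative, then $\nu$ is unimodular and ergodic, and $\fr_{S_n}(E)\to\nu(E)$ in probability for every Borel event $E$.
\end{proposition}
\begin{proof}
Let $A_n$ be events that have probability at least $p>0$ along a subsequence, and let $\nu'$ be a weak limit point of the measures $\Ex[\fr_{S_n}(\cdot)\mid A_n]$ along it. By (R1), $\nu'$ is a limit of uniformly rooted finite networks, so it is unimodular. By (R2), $\nu'(E)\le\epsilon/p$ for every open $E$ with $\mu(E)\le\delta$, so $\nu'\ll\mu$. The degree-biased version of $\nu'$ is thus stationary and absolutely continuous with respect to the ergodic $\mu$, and so equals $\mu$. Hence $\nu'=\nu$. Events that do not depend on the root are shift-invariant, so $\nu$ is ergodic. Taking $A_n=\{\fr_{S_n}(E)>\nu(E)+\epsilon\}$, and the same for the complement of $E$, proves convergence for local $E$. Any Borel event is approximated in measure by local ones, and (R2) controls the error.
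\end{proof}

Intervals of a time series are representative, as are connected F\o lner sets in a Cayley graph with invariant ergodic marks. An amenable unimodular $\nu$ has unimodular partitions into finite connected cells that cut arbitrarily few edges \citep[Section~8]{AL}. The root is uniform in its cell, so these cells are representative too.

For one more example, let $\nu$ be unimodular and let $|B(o,r)|/r^\alpha$ be tight in $(0,\infty)$ for some $\alpha$. Take the ball around $o$ with radius uniform on $\{n,\dots,2n\}$. Given $(G,o)$, its mean boundary ratio is at most $|B(o,2n)|/(n|B(o,n)|)$, which gives (R1). Let $A$ be the event that $|B(o,r)|\ge r^\alpha/K$ and $|B(o,2r)|\le Kr^\alpha$. Mass transport gives $\Ex_\nu[\I_A\fr_{B(o,r)}(E)]\le K^2\nu(E)$, and (R2) follows.

\section{Compression: entropy and a criterion}
Let $P_n$ denote the law of the isomorphism class of $S_n$. Thus $-\log P_n(S_n)$ is the information contained in the graph structure and the marks together.

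\begin{definition}[finite rate, universality]
A code $\ell$ has \emph{finite rate} on $\mu\in\cE$ if there is a constant $C$ such that $\Prob(\ell(S_n)\le C|S_n|)\to1$ for every representative sequence. The distribution $\mu$ has \emph{finite entropy} if the same holds with $-\log P_n(S_n)$ in place of $\ell(S_n)$. A code $L$ is \emph{universal} for $H\subset\cE$ if, for every $\mu\in H$ and every representative sequence,
\[
\big(L(S_n)+\log P_n(S_n)\big)/|S_n|\to0\quad\text{in probability.}
\]
\end{definition}

\begin{theorem}[Entropy theorem]\label{th:ent}
If $\mu\in\cE$ has a representative sequence and has finite entropy, then there is a constant $h(\mu)<\infty$ such that, for every representative sequence,
\[
-\log P_n(S_n)/|S_n|\to h(\mu)\quad\text{in probability.}
\]
\end{theorem}

\begin{theorem}[Criterion for the existence of universal codes]\label{th:crit}
For any $H\subset\cE$ the following are equivalent.
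\begin{itemize}
\item[(i)] Every $\mu\in H$ has finite entropy, and there exists a universal code for $H$.
\item[(ii)] There exists a code that has finite rate on every $\mu\in H$.
\end{itemize}
\end{theorem}

The rate in (ii) may depend on $\mu$. For a time series, $h(\mu)$ is the usual entropy rate, since a marked path determines its word up to reversal.

The rest of this section proves both theorems. The plan is to cover a large sample by smaller ones that are well compressible, and to describe how they fit together by means of a small subnetwork called a seam. The code of finite rate is used only on the seam.

\subsection{The code}
A \emph{cover} of a finite network $S$ is a set of connected subnetworks, called \emph{tiles}, that together contain all vertices and edges of $S$. Its \emph{excess} is $e:=\sum_T|T|-|S|$. A vertex is \emph{shared} if it lies in two or more tiles.

Suppose that $S$ is connected. Fix a representative with numbered vertices in each isomorphism class, and identify each tile with its representative. A list of the tiles then has $|S|+e$ numbered positions. Start the list with any tile and go through the positions in increasing order. Whenever the vertex at the current position belongs to tiles not yet listed, append them, and glue each of them to the current position by its copy of that vertex. All tiles get listed. The result is a connected network $\tilde S$, whose degrees may exceed $M$, with a natural map $\pi$ onto the vertices and edges of $S$. Since $|\tilde S|\ge|S|$, there are at most $e$ gluings. They are specified by two non-decreasing sequences of positions. If $S$ is disconnected, we do this in each component.

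A \emph{seam} is a subnetwork $F\subset S$ that contains all shared vertices and each of whose components has a connected preimage in $\tilde S$. Any subnetwork containing a seam $F$ is again a seam, because every edge has a preimage and any two preimages of a vertex are connected over $F$.

Fix a \emph{reference code} $\ell$. The \emph{instruction} for a cover with seam $F$ consists of the following.
\begin{itemize}
\item The two gluing sequences.
\item The increasing lists of vertices and edges of a spanning forest of $\pi^{-1}(F)$.
\item For each tree of this forest, the $\ell$-codeword of the corresponding component of $F$, the image of the first vertex of the tree, and, in search order, the image of each edge. An edge takes $\lceil\log M\rceil$ bits.
\end{itemize}
The list of tiles and the instruction determine $\tilde S$ and tell which of its vertices have the same image. Identifying these vertices and merging parallel edges gives $S$. We have $|\pi^{-1}(F)|\le|F|+e$. So if $S$ has $\kappa$ components and $j:=e+|F|+\kappa$, then, by concavity, the instructions and the numbers of tiles for all components take at most
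\begin{equation}\label{eq:instr}
\ell(F)+O\big(j\log(2+|S|/j)\big)
\end{equation}
bits. This is $\ell(F)+o(|S|)$ when $j=o(|S|)$.

The code $L^\ell$ assigns to a connected $S$ the shortest string of one of two forms. The first is $0$ followed by the $\ell$-codeword of $S$. The second is $1$ followed by a finite table of networks with prefix-free codewords, the number of tiles in a cover of $S$, their codewords from the table, and an instruction. These strings are self-delimiting and determine $S$, so $L^\ell$ is a code.

\subsection{Short seams}
Call a vertex $x$ \emph{$R$-sheltered} if for every $u\notin B(x,R)$ there is a connected set $Z\subset B(x,R)$, with $|Z|\le d(x,Z)$, that meets every path from $x$ to $u$. This property is preserved when $R$ increases.

\begin{lemma}\label{le:dich}
Let $\nu$ be an ergodic unimodular distribution on infinite networks. Then either
\begin{itemize}
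\item[(A)] $|B(o,r)|/r\to\infty$ in probability, or
\item[(B)] almost surely the root is $R$-sheltered for some $R$.
\end{itemize}
\end{lemma}
\begin{proof}
If (A) fails, there are $K,c>0$ such that $\nu(|B(o,4r)|\le Kr)\ge c$ for infinitely many $r$. Call $x$ an \emph{$r$-neck} if deleting some set of at most $2K$ vertices leaves two neighbours of $x$ in different components, each with at least $r$ vertices. If $|B(o,4r)|\le Kr$, then at least $r/2$ of the spheres around $o$ with radii in $(r,2r]$ have at most $2K$ vertices. A geodesic ray from $o$ crosses each of them at an $r$-neck. Let every $x$ with $|B(x,4r)|\le Kr$ send unit mass to each $r$-neck $y\in B(x,2r)$. As $B(y,2r)\subset B(x,4r)$, no vertex receives more than $Kr$. Hence the root is an $r$-neck with probability at least $c/(2K)$.

These events decrease in $r$, so with positive probability the root is an $r$-neck for all $r$. Along a subsequence the two neighbours are fixed and the deleted sets converge pointwise to a finite set $Z$. The neighbours then lie in distinct infinite components of $G-Z$, so $G$ has at least two ends. Also, with positive probability $|B(o,4r)|\le Kr$ for infinitely many $r$, and then the small spheres show that $G$ has at most $2K$ ends. By ergodicity and Proposition~\ref{pr:uni}(iii), $G$ has exactly two ends a.s.

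By ergodicity, there is a $b$ such that a.s.\ the ends are separated by some connected set of at most $b$ vertices. Call such sets gates. Let every vertex split unit mass equally among the nearest vertices that belong to gates. If some neighbourhood of an end met no gate, infinitely many vertices would send all their mass to one finite set, contradicting mass transport. So gates accumulate at both ends. Take a ball around $o$, of radius at least $b$, that separates the ends, and take a gate in each of the two infinite components of its complement. Each of these gates separates $o$ from the corresponding end, since $o$ can reach the other end without meeting it. All but finitely many vertices are therefore separated from $o$ by one of the two gates, and (B) holds.
\end{proof}

Let $S_n$ be non-random finite subnetworks, possibly disconnected, of infinite connected networks $G_n$. Call the sequence \emph{regular} for $\nu$ if $|\partial S_n|=o(|S_n|)$ and $\fr_{S_n}(E)\to\nu(E)$ whenever $E$ is a local event or the event that the root is $R$-sheltered. There are countably many such events. For a regular sequence the number of components is $o(|S_n|)$.

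\begin{lemma}\label{le:seam}
Let $(S_n)$ be regular for an ergodic unimodular $\nu$. Any covers of $S_n$ with excess $o(|S_n|)$ have seams with $o(|S_n|)$ vertices.
\end{lemma}
\begin{proof}
We drop the index $n$. Let $W\subset\tilde S$ be the set of preimages of shared vertices, so $|W|\le2e$. It is enough to find a subgraph of $\tilde S$ with $o(|S|)$ vertices that contains $W$ and connects any two distinct vertices with the same image. Its components then have disjoint images, and its image is a seam.

Call $x\in S$ \emph{$R$-clean} if the ball $B(x,R)$ in $G$ contains no shared vertex and no vertex of $\partial S$. This ball then lies, with its edges, in a single tile, and each of its vertices has one preimage. For fixed $R$, all but $o(|S|)$ vertices of $\tilde S$ are preimages of $R$-clean vertices.

Suppose (A) holds, and fix $\epsilon>0$. Choose $r$ with $\nu(|B(o,r)|<r/\epsilon)<\epsilon$. Call a vertex of $\tilde S$ thin if its $r$-ball in $\tilde S$ has fewer than $r/\epsilon$ vertices. For large $n$ at most $2\epsilon|S|$ vertices are thin. Let $X$ be a maximal set in $\tilde S$ with mutual distances greater than $4r$, so that the balls $B(x,2r)$, $x\in X$, are disjoint. If $|B(x,2r)|<r/\epsilon$, then $B(x,r)$ consists of thin vertices, and it either has at least $r$ vertices or is a whole component. Hence, for large $n$,
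\[
|X|\le\epsilon|\tilde S|/r+2\epsilon|S|/r+o(|S|)\le4\epsilon|S|/r .
\]
Every vertex is within distance $4r$ of $X$. So in each component the points of $X\cup W$ can be connected by paths of length at most $8r+1$, using fewer paths than points. This takes at most $40\epsilon|S|+o(|S|)$ vertices, and $\epsilon$ is arbitrary.

Suppose (B) holds. Take $W$ together with a shortest path in $\tilde S$ between each two distinct vertices with the same image $u$. Such a path cannot pass over a vertex $x$ that is $R$-clean and $R$-sheltered. Indeed, $u\notin B(x,R)$, so the image of the path would meet the corresponding set $Z$ both before and after $x$. The part in between would have length at least $2d(x,Z)\ge2|Z|$. But $Z$ has a unique, connected copy in $\tilde S$, which provides a shortcut. The proportion of vertices used is thus at most $\nu(o\text{ is not $R$-sheltered})+o(1)$, and $R$ is arbitrary.
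\end{proof}

\subsection{Tiling}
Call a sequence $(S_n)$ \emph{$a$-tileable} if there is a code $q$ with the following property. For every $\epsilon>0$ there is a $b$ such that, for all large $n$, $S_n$ has a cover by tiles of at most $b$ vertices, with excess at most $\epsilon|S_n|$ and with $\sum_Tq(T)\le(a+\epsilon)|S_n|$. By deleting the edges at shared vertices we then see that
\begin{equation}\label{eq:hyp}
\text{deleting at most $M\epsilon|S_n|$ edges splits $S_n$ into components of at most $b$ vertices.}
\end{equation}

\begin{lemma}\label{le:code}
Let $(S_n)$ be connected, $a$-tileable and regular for an ergodic unimodular $\nu$. Let $\ell_n$ be codes such that
\begin{itemize}
\item[(C)] for any subnetworks $F_n\subset S_n$ with $|F_n|=o(|S_n|)$ there are subnetworks $F_n'$, with $F_n\subset F_n'\subset S_n$, such that $|F_n'|+\ell_n(F_n')=o(|S_n|)$.
\end{itemize}
Then $\limsup_n L^{\ell_n}(S_n)/|S_n|\le a$.
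\end{lemma}
\begin{proof}
Let $\epsilon\to0$ so slowly with $n$ that the table of $q$ on networks with at most $b$ vertices has length $o(|S_n|)$. The tiles take at most $(a+o(1))|S_n|$ bits. Take the seams given by Lemma~\ref{le:seam} and enlarge them by (C). By \eqref{eq:instr}, the rest takes $o(|S_n|)$ bits.
\end{proof}

Now let $\mu\in\cE$ have a representative sequence, and let $\nu$ be as in Proposition~\ref{pr:freq}. Define $h(\mu)$ as the infimum of the numbers $a$ for which there are a representative sequence $(S'_m)$ and codes $q_m$ with
\begin{equation}\label{eq:h}
\limsup_m\Prob\big(q_m(S_m')\le a|S_m'|\big)>0 .
\end{equation}
This is the best rate that any method of sampling and coding reaches even occasionally.

\begin{lemma}\label{le:tile}
If $a>h(\mu)$, then every sequence of connected networks that is regular for $\nu$ is $a$-tileable.
\end{lemma}
\begin{proof}
Take $S_m'$ and $q_m$ satisfying \eqref{eq:h} for some number smaller than $a$. Pass to a subsequence along which the probabilities are at least $2p>0$ and $|S'_m|/m\to\infty$ in probability, and merge the codes into one code $q$. Call a finite connected subnetwork $T$ of an infinite network an \emph{$\eta$-tile} if $q(T)\le a|T|$ and $|\partial T|\le\eta|T|$. For every $\eta>0$ and all large $m$, the sample $S_m'$ is an $\eta$-tile with probability at least $p$.

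Let $(S_n)$ be the regular sequence, and fix $\epsilon\in(0,1/2)$. By (R2), there is a $\delta\in(0,1)$ such that $\nu(E)\le\delta$ implies $\Ex\fr_{S_m'}(E)\le p\epsilon/4$ for large $m$. Put $c:=\delta\epsilon/2$.

\emph{Claim.} For every $\eta>0$ there are $\eta'>0$ and $b$ such that the following holds for $n\ge b$. If a subnetwork $U\subset S_n$ has $|U|\ge\epsilon|S_n|$ and $|\partial U|\le\eta'|S_n|$, and $Y$ is a set of at most $c|U|$ of its vertices, then $U$ contains an $\eta$-tile $T$ with $|T|\le b$ and $|T\cap Y|\le\epsilon|T|$.

Suppose not, and take a counterexample $(U,Y)$ with $\eta'=1/b$ for each $b$. Regard $Y$ as an additional mark, root $U$ uniformly and pass to a weak limit $(G,o,Y)$. It is unimodular. The law of $(G,o)$ is at most $\nu/\epsilon$, so it equals $\nu$ by Proposition~\ref{pr:uni}(iv). Moreover, $\Prob(o\in Y)\le c$. Almost surely, every $\eta$-tile containing $o$ has $|T\cap Y|>\epsilon|T|$, since for tiles of a given size this is a local event.

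Let $y(G,o)$ be a Borel version of $\Prob(o\in Y\mid G,o)$. Let $\cT_s$ be the set of $\eta$-tiles with at most $s$ vertices on which the average of $y(G,\cdot)$ is at most $\epsilon$. By mass transport,
\[
\Ex\sum_{T\in\cT_s,\,T\ni o}\frac1{|T|}\sum_{x\in T}\big(\I_Y(x)-y(G,x)\big)
=\Ex\Big[\big(\I_Y(o)-y(G,o)\big)\,|\{T\in\cT_s:T\ni o\}|\Big]=0 .
\]
Each tile contributes a positive amount on the left, so a.s.\ the root lies in no tile of $\bigcup_s\cT_s$. Let $E$ be the event that the root lies in such a tile or $y(G,o)>\epsilon/2$. Then $\nu(E)\le2c/\epsilon=\delta$. On the other hand, every $\eta$-tile $T$ has $\fr_T(E)\ge\epsilon/2$. Thus $\Ex\fr_{S_m'}(E)\ge p\epsilon/2$ for large $m$. This contradiction proves the claim.

Fix an integer $J>1/(c\epsilon)$. Put $\eta_J:=\epsilon$ and, going down, $\eta_{j-1}:=\min\{\eta_j,\eta_j'/(4M)\}$, where $\eta_j'$ is given by the claim for $\eta_j$. We place tiles in stages $j=1,2,\dots$ so that each has at most an $\epsilon$ fraction of its vertices in earlier tiles. Their total size is then at most $|S_n|/(1-\epsilon)\le2|S_n|$.

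At stage $j$ let $U$ be the subnetwork of $S_n$ induced by the uncovered vertices, and stop if $|U|<\epsilon|S_n|$. Otherwise, for large $n$,
\[
|\partial U|\le|\partial S_n|+2M\eta_{j-1}|S_n|\le\eta_j'|S_n| .
\]
Use the claim to place $\eta_j$-tiles in $U$ one by one, with $Y$ the union of those placed at this stage, until $|Y|>c|U|$. Each stage covers more than $c\epsilon|S_n|$ new vertices, so we stop before completing stage $J$.

An edge of $S_n$ that is in no tile has an endpoint that is uncovered or lies on the boundary of a tile. There are at most $3M\epsilon|S_n|$ such edges, and we add them as two-vertex tiles. The resulting cover has tiles of bounded size, excess $O(\epsilon)|S_n|$ and total $q$-length at most $(a+O(\epsilon))|S_n|$.
\end{proof}

\subsection{Cheap seams}
It remains to obtain condition (C). A seam is far from being a representative sample, so the assumptions do not apply to it directly. Let $\bad(S;\ell,C,\eta)$ be the largest fraction of the vertices of $S$ that can be covered by disjoint connected subnetworks $A\subset S$ with $|\partial A|\le\eta|A|$ and $\ell(A)>C|A|$. Note that each such $A$ has at least $1/\eta$ vertices.

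\begin{lemma}\label{le:bad}
Let $(S_n)$ be representative for $\mu$. If $\mu$ has finite entropy, then there are codes $\ell_n$ and a constant $C$ such that
\begin{equation}\label{eq:bad}
\lim_{\eta\to0}\limsup_n\Ex\bad(S_n;\ell_n,C,\eta)=0 .
\end{equation}
If a code $\ell$ has finite rate on $\mu$, then one can take $\ell_n=\ell$.
\end{lemma}
\begin{proof}
Given a family of disjoint connected subnetworks of $S_n$, pick a uniform vertex of $S_n$ and \emph{select} the member that contains it, if there is one. Let $S_n'$ be the selected member, or $S_n$ if there is none. Then $\Ex\fr_{S_n'}\le2\,\Ex\fr_{S_n}$. So if all members have boundary ratio at most $\eta_n\to0$, then $(S_n')$ is representative.

Let $\ell$ have finite rate with constant $C$. If \eqref{eq:bad} fails, then $\Ex\bad(S_n;\ell,C,\eta_n)>\gamma>0$ along a subsequence, with $\eta_n\to0$. Selecting from the optimal families gives a representative sequence with $\Prob(\ell(S'_n)>C|S_n'|)>\gamma$, which is a contradiction.

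Now let $\mu$ have finite entropy with constant $C$, and put $\beta(n,\eta):=\inf_\ell\Ex\bad(S_n;\ell,C+1,\eta)$. Suppose that $\beta(n,\eta_n)>\gamma>0$ along a subsequence, with $\eta_n\to0$. For such an $n$ choose an integer $N$ with $\Prob(2^{(C+1)|S_n|}>N)<\gamma/2$. Starting with $Q_0=0$, define measures $Q_1,\dots,Q_N$ on finite connected networks as follows. At step $t$ take a code of length at most $3-\log(P_n+Q_{t-1})$, and select from the optimal family for this code. Let $Q_t-Q_{t-1}$ be $1/N$ times the law of the selected member, a law of total mass between $\gamma$ and 1.

If a network $A$ can be selected at some step, then, by considering the last such step,
\[
(P_n+Q_N)(A)\le8\cdot2^{-(C+1)|A|}+1/N .
\]
Define $S_n'$ using the family of a uniformly chosen step. Its law $P_n'$ is at most $P_n+Q_N$. So with probability at least $\gamma/2$ we have $-\log P_n'(S_n')\ge(C+1)|S_n'|-\log9$. Since $(S_n')$ is representative, this contradicts the choice of $C$.

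Hence there are $\eta_i\le1/(2i)$ and codes $\ell_{n,i}$ with $\limsup_n\Ex\bad(S_n;\ell_{n,i},C+1,\eta_i)\le1/i$. Merge them over $i$ into $\ell_n$. Then $\ell_n(A)\le\ell_{n,i}(A)+|A|$ whenever $|A|\ge1/\eta_i$, and \eqref{eq:bad} holds with the constant $C+2$.
\end{proof}

\begin{lemma}\label{le:grow}
Let $(S_n)$ be connected, regular and $a$-tileable for some $a$. If $\lim_{\eta\to0}\limsup_n\bad(S_n;\ell_n,C,\eta)=0$, then (C) holds.
\end{lemma}
\begin{proof}
Fix $\gamma\in(0,1/2)$ and choose $\eta$ with $\limsup_n\bad(S_n;\ell_n,C,\eta)<\gamma$. By \eqref{eq:hyp}, there is a $b$ such that, for large $n$, the vertices of $S_n$ can be partitioned into connected blocks of size at most $b$, with at most $\eta\gamma|S_n|$ vertices lying in $\partial S_n$ or having a neighbour in another block. Call a connected subnetwork $A$ of $S_n$ induced by a union of blocks \emph{costly} if $\ell_n(A)>C|A|$. Disjoint costly subnetworks have total size at most $2\gamma|S_n|$, because those with $|\partial A|>\eta|A|$ have total size at most $\gamma|S_n|$. In particular, $S_n$ itself is not costly.

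Start with the subnetwork induced by the blocks that meet $F_n$. As long as it has a costly component, choose one and add a block adjacent to it. Let $F_n'$ be the final induced subnetwork. It has no costly component, so $\ell_n(F_n')\le C|F_n'|$.

Any two chosen components are nested or disjoint, and none is chosen twice. The maximal ones are disjoint, so their total size is at most $2\gamma|S_n|$. Each of them meets $F_n$, so there are at most $|F_n|$ of them. A block added to a non-maximal chosen component lies in a maximal one. Therefore $|F_n'|\le2b|F_n|+2\gamma|S_n|$. It remains to let $\gamma\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:ent} and~\ref{th:crit}]
Let $\mu$ have finite entropy and let $(S_n)$ be representative. Codes of length at most $2-\log P_n$ can be used in \eqref{eq:h}. This shows that $h:=h(\mu)$ is finite and that $\Prob(-\log P_n(S_n)\le(h-\epsilon)|S_n|)\to0$ for every $\epsilon>0$. Take $\ell_n$ and $C$ from Lemma~\ref{le:bad}. We claim that
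\begin{equation}\label{eq:up}
\Prob\big(L^{\ell_n}(S_n)>(h+\epsilon)|S_n|\big)\to0 .
\end{equation}

Suppose that this probability is at least $p>0$ for infinitely many $n$. Choose $\eta_i$ with $\limsup_n\Prob(\bad(S_n;\ell_n,C,\eta_i)>1/i)<p2^{-i-1}$. By (R1) and Proposition~\ref{pr:freq}, for each $m$ we can find an $n$ and an outcome of the event in \eqref{eq:up} with three further properties: $\bad(S_n;\ell_n,C,\eta_i)\le1/i$ for all $i\le m$; $|\partial S_n|\le|S_n|/m$; and the first $m$ frequencies in the definition of regularity are within $1/m$ of their values under $\nu$. These outcomes form a regular sequence. It is $(h+\epsilon/2)$-tileable by Lemma~\ref{le:tile} and satisfies (C) by Lemma~\ref{le:grow}. This contradicts Lemma~\ref{le:code}, and so \eqref{eq:up} holds. Together with \eqref{eq:barron}, it completes the proof of Theorem~\ref{th:ent}.

In Theorem~\ref{th:crit}, (i) clearly implies (ii). Let $\ell$ be as in (ii). By \eqref{eq:barron}, each $\mu\in H$ has finite entropy, and \eqref{eq:up} holds with $\ell_n=\ell$. The definition of $h(\mu)$ gives the matching lower bound. Thus $L^\ell(S_n)/|S_n|\to h(\mu)$ in probability, and $L^\ell$ is universal by Theorem~\ref{th:ent}.
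\end{proof}

\section{Some examples of compressible and incompressible hypotheses}
Call a class of finite graphs \emph{exponential} if it is closed under taking subgraphs and, for some $c$ and all $n$, has at most $c^n$ connected members on $n$ vertices, up to isomorphism. Say that $\mu$ \emph{lives on} the class if a.s.\ all finite subgraphs of $G$ belong to it. No restriction is placed on the marks.

A connected graph with $n$ vertices has at most $nM^n$ automorphisms, so a bound $c^nn!$ on the number of labelled members is enough. Such a bound holds for every proper minor-closed class \citep{NSTW}. It also holds for the graphs with $|B(x,r)|\le Kr^\alpha$ for all $x$ and $r\ge1$, as a special case of the theorem of \citet{DN} on classes of slow expansion. The finite subgraphs of any fixed vertex-transitive graph form an exponential class as well.

\begin{corollary}\label{co:exp}
Given countably many exponential classes, there is a code that is universal for all $\mu\in\cE$ living on one of them, and all these $\mu$ have finite entropy. In particular, one code is universal for all stationary ergodic networks that exclude some minor or have uniformly polynomial growth.
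\end{corollary}
\begin{proof}
Enumerating a class and listing the marks gives a code of linear length. Merge these codes and apply Theorem~\ref{th:crit}.
\end{proof}

\citet{Ryabko} shows that hypotheses defined by forbidden subgraphs can always be tested. For compression the answer depends on what is forbidden. For a code $L$, let $\cA(t)$ be the set of graphs that are subgraphs of some connected $S$ with $|S|\le t$ and $L(S)\le t$. Then
\begin{equation}\label{eq:count}
|\cA(t)|\le2^{(M+2)t}.
\end{equation}

\begin{proposition}\label{pr:forb}
Fix any family of finite 2-edge-connected graphs, each containing a cycle. Let $\cK$ be the class of graphs with no subgraph in this family, and let $H$ be the set of $\mu\in\cE$ living on $\cK$. There exists a universal code for $H$ if and only if $\cK$ is exponential.
\end{proposition}
\begin{proof}
One direction is Corollary~\ref{co:exp}. Suppose that $\cK$ is not exponential, so that $M\ge3$, and let $L$ be a code. Call a connected member of $\cK$ a bead if it has a vertex of degree less than $M$. An $M$-regular connected member becomes a bead when an edge of a cycle is deleted, so the number of beads is not exponentially bounded either. By \eqref{eq:count}, for each $j\ge1$ there is a bead $X_j$, with $N_j$ vertices say, that is not in $\cA(jn_j)$, where $n_j:=j2^jN_j$.

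Independently at each site of $\Z$, attach by an edge a copy of $X_j$ with probability $2^{-j}/N_j$, $j\ge1$, and nothing otherwise. Let the marks be constant. The new edges and the edges of $\Z$ are bridges, so no forbidden subgraph appears. A site together with its bead has 2 vertices on average. Biasing by this number at the origin and choosing the root uniformly among these vertices gives an ergodic unimodular $\nu$. Its degree-biased version $\mu$ belongs to $H$.

Let $S_n$ consist of $n$ consecutive sites with their beads, starting at the origin. Then $|S_n|/n\to2$ a.s. Before biasing we have $\Ex\fr_{S_n}\le2\nu$, and biasing is an absolutely continuous change of measure, so $(S_n)$ is representative. Listing the indices of the beads in unary shows, by \eqref{eq:barron}, that $-\log P_n(S_n)=O(n)$ a.s. But $S_{n_j}$ contains $X_j$ with probability tending to 1, so $\Prob(L(S_{n_j})>jn_j)\to1$. Thus $L$ is not universal.
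\end{proof}

Suppose that each bead of type $j$ is instead drawn uniformly from a family much larger than $2^{(M+2)jn_j}$. The same count then applies to every code, including the one given by $P_{n_j}$. So the assumption of finite entropy in Theorem~\ref{th:ent} is not automatic.

The code $L^\ell$ is defined by an exhaustive search. For exponential classes the search can be avoided whenever an efficient linear code is available, as it is for planar graphs \citep{BBK}.

\begin{proposition}\label{pr:fast}
Let the code $\ell$ be computable and decodable in polynomial time. Suppose that for each $\mu\in H$ there is a $C$ such that a.s.\ $\ell(F)\le C|F|$ for all finite $F\subset G$. Then $H$ has a universal code that is computable and decodable in polynomial time.
\end{proposition}
\begin{proof}
Given $S$, put $s:=1+\lfloor\sqrt{\log|S|}\rfloor$. Repeatedly remove a connected set of at most $s$ vertices that has the fewest edges, per vertex, to the rest of the remaining graph. Call the subnetworks induced by these sets blocks, and let $D$ be the set of edges between blocks. Cover $S$ by the blocks and the edges of $D$. Use the second form of $L^\ell$, with the Huffman code for the isomorphism classes of these tiles. Its table has length $2^{O(s\log s)}=|S|^{o(1)}$.

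For the seam take the shared vertices together with the image of a forest in $\tilde S$ that connects all vertices with the same image. A forest with at most twice the least possible number of edges is found by the algorithm of \citet{AKR}. The components of the seam are matched with their decoded copies by the algorithm of \citet{Luks}. All of this takes polynomial time.

By the argument for \eqref{eq:up}, it is enough to bound the rate by $a$ on each connected, regular, $a$-tileable sequence $(S_n)$ whose subnetworks satisfy $\ell(F)\le C|F|$. By \eqref{eq:hyp}, as long as $\sqrt\epsilon|S_n|$ vertices remain, the removed set has at most $2M\sqrt\epsilon$ outgoing edges per vertex. So $|D_n|\le3M\sqrt\epsilon|S_n|$ for large $n$; that is, $|D_n|=o(|S_n|)$. By Lemma~\ref{le:seam} and \eqref{eq:instr}, the instruction has length $o(|S_n|)$.

The sequence $S_n-D_n$ is also regular. It is $a$-tileable with the same code $q$, since only $o(|S_n|)$ tiles of bounded size contain an edge of $D_n$, and these can be broken into single vertices and edges. Let $q'$ be the code that gives the shortest description of a network by the number of tiles in a cover, their $q$-codewords and an instruction. Lemma~\ref{le:seam} and \eqref{eq:instr}, applied to $S_n-D_n$, show that the blocks have total $q'$-length at most $(a+o(1))|S_n|$. The edges of $D_n$ add $o(|S_n|)$, and the Huffman code does at least as well as $q'$.
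\end{proof}

\section{Random-walk samples}
We now turn to sampling along the walk, as in \citet{Ryabko}, with a fixed radius $k\ge0$. In this section $S_n$ is the subnetwork induced by the vertices within distance $k$ of $O_1,\dots,O_n$. The graph need not be amenable or unimodular. As before, only the isomorphism class of $S_n$ is coded. Let $\tau\le\infty$ be the number of steps until the first return to the root.

\begin{theorem}\label{th:walk}
Given countably many exponential classes, there is a code $L$ with the following property. Suppose that $\mu\in\cE$ lives on one of the classes or satisfies
\begin{equation}\label{eq:log}
\Ex[\log\tau;\ \tau<\infty]<\infty .
\end{equation}
Then for each $k$ there is a finite constant $h^{(k)}$ such that
\[
\lim_n\frac{L(S_n)}n=\lim_n\frac{-\log P_n(S_n)}n=h^{(k)}\quad\text{a.s.,}
\]
and $\liminf_nq(S_n)/n\ge h^{(k)}$ a.s.\ for every code $q$.
\end{theorem}

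Condition \eqref{eq:log} holds if $G$ has a positive Cheeger constant, since the return probabilities then decay exponentially, at a non-random rate. A vertex-transitive graph either has polynomial growth or has return probabilities $O(t^{-3/2})$ \citep[Sections~5 and~14]{Woess}. So one code serves all stationary ergodic trees, planar graphs, non-amenable graphs and vertex-transitive graphs, with any stationary ergodic marks.

\begin{proof}
The \emph{gap code}, used for web graphs by \citet{BV}, lists the vertices in some order. For each vertex it writes the mark and the differences between its position and those of its neighbours. We use the best order. Let $\ell$ merge the gap code with linear codes for the given classes, and put $L:=L^\ell$.

\emph{Step 1: almost surely $\ell(S_n)=O(n)$, and $\ell(F_n)=o(n)$ for all $F_n\subset S_n$ with $|F_n|=o(n)$.}
This is clear for an exponential class, so assume \eqref{eq:log}. Order the vertices by the first time $t(u)$ at which the walk is within distance $k$ of $u$. Boundedly many vertices have the same time, so
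\[
\ell(F)=O\Big(|F|+\sum_{uv\in F}\log(1+|t(u)-t(v)|)\Big).
\]
Both $t(u)$ and $t(v)$ belong to $I_u:=\{t\le n:d(O_t,u)\le k+1\}$, and $\sum_u|I_u|=O(n)$. Let $\sigma(u,t)$ be the number of steps after time $t$ until the walk is next in $B(u,k+1)$, and let it be 0 if this never happens. For $b\ge1$ put
\[
\xi_b(t):=\sum_{u\in B(O_t,k+1)}\log(1+\sigma(u,t))\,\I_{\sigma(u,t)>b}.
\]
Separate the gaps of $I_u$ into those of length at most $b$ and the others. Since $\log(1+x)$ is subadditive,
\[
\ell(F)=O\Big(\sum_{u\in F}\log(1+b|I_u|)+\sum_{t\le n}\xi_b(t)\Big).
\]
For fixed $b$, concavity shows that the first sum is $O(n)$, and is $o(n)$ if $|F|=o(n)$.

For the second sum, let $u\in B(o,k+1)$. Once the walk is back in $B(u,k+1)$, it goes straight to $o$ with probability at least $M^{-2k-2}$, and then $\sigma(u,1)\le\tau<\infty$. So \eqref{eq:log} gives $\Ex\xi_b(1)<\infty$, and $\Ex\xi_b(1)\to0$ as $b\to\infty$. The ergodic theorem completes the step.

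By \eqref{eq:barron} and the Borel--Cantelli lemma, a.s.\ $-\log P_n(S_n)\le L(S_n)+2\log n$ for large $n$. Suppose that $G$ is recurrent. The number of distinct vertices among $O_1,\dots,O_n$ is at most $b$ plus the number of times $t\le n$ not followed by a return to $O_t$ within $b$ steps. By the ergodic theorem $|S_n|=o(n)$, and the statement holds with $h^{(k)}=0$. By ergodicity, we may now assume that $G$ is a.s.\ transient.

\emph{Step 2: the samples are regular inside the trace.}
Pass to the natural extension $(G,(O_t)_{t\in\Z})$, which is stationary and ergodic. Let each time $t$ send unit mass to the time of the last visit to $O_t$. The expected mass received is 1, so every vertex is visited finitely often. Let $G'$ be the subnetwork induced by the vertices within distance $k$ of the two-sided walk. It is infinite and connected, and boundaries and frequencies are now taken in $G'$. Let $V_t$ be the set of vertices for which $t$ is the last time when the walk is within distance $k$. Put $\rho:=\Ex|V_0|>0$ and
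\[
\nu(E):=\rho^{-1}\,\Ex\,|\{v\in V_0:(G',v)\in E\}| .
\]
By stationarity, the expected mass sent from $V_0$ to $V_t$ equals that sent from $V_{-t}$ to $V_0$. Summing over $t$ shows that $\nu$ is unimodular. It is ergodic because the shift is.

Let $\Delta_t:=\max\{|s-t|:d(O_s,O_t)\le2k+1\}<\infty$. By the ergodic theorem, all but $o(n)$ times $t\in[1,n]$ satisfy $[t-\Delta_t,t+\Delta_t]\subset[1,n]$. For such a $t$, the vertices of $B(O_t,k)$ and their neighbours in $G'$ lie in $V_1\cup\dots\cup V_n$. Thus $|\partial S_n|=o(n)$, and $S_n$ consists of $V_1\cup\dots\cup V_n$ and $o(n)$ other vertices. By the ergodic theorem again, a.s.\ $|S_n|/n\to\rho$ and $(S_n)$ is regular for $\nu$.

\emph{Step 3: if $\liminf_nq(S_n)/|S_n|<a$ with positive probability for some code $q$, then a.s.\ $(S_n)$ is $a$-tileable.}
Let $S_I$ be the sample taken during a time interval $I$. Given $\epsilon>0$, call $I$ good if
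\[
q(S_I)\le a|S_I|,\qquad|S_I|\le(\rho+\epsilon)|I|,\qquad|\partial S_I|\le\epsilon|I| .
\]
With positive probability, time 1 starts arbitrarily long good intervals. By ergodicity, we can choose $b$ and then $m$ so that the following event $E_t$ has probability greater than $1-\epsilon$: one of the times $t,\dots,t+b-1$ starts a good interval of length between $b/\epsilon$ and $m$.

Scan the times from $t=1$. If $E_t$ fails, go to $t+1$. Otherwise select such an interval and continue after its end. Stop when $t>n-m-b$. Almost surely, for large $n$ the selected intervals miss at most $3\epsilon n$ times. Take the corresponding $S_I$ as tiles. Their total size is at most $(\rho+\epsilon)n$. Any other edge of $S_n$ has an endpoint on the boundary of a tile, or within distance $k$ of $O_t$ for a missed $t$. There are $O(\epsilon n)$ such edges, and adding them as tiles gives the required cover.

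Let $h$ be the infimum of the numbers $a$ in Step~3, over all codes. It is finite by Step~1, which also gives (C). By Lemma~\ref{le:code}, for every code $q$,
\[
\limsup_nL(S_n)/|S_n|\le h\le\liminf_nq(S_n)/|S_n|\quad\text{a.s.}
\]
Take $q=L$, and then take for $q$ the merger of codes of lengths at most $2-\log P_n$. The theorem follows with $h^{(k)}=\rho h$.
\end{proof}

The logarithm in \eqref{eq:log} cannot be replaced by a function that grows more slowly.

\begin{theorem}\label{th:no}
Let $M\ge4$, and let $\phi:[0,\infty)\to[0,\infty)$ be increasing and concave, with $\phi(t)=o(\log t)$. For every code $L$ there is a $\mu\in\cE$ with $\Ex[\phi(\tau);\tau<\infty]<\infty$ such that, for every $k$, $-\log P_n(S_n)=O(n)$ a.s., while $L(S_n)/n\to\infty$ in probability along a subsequence.
\end{theorem}
\begin{proof}
For $j\ge20(M+2)$ and large even $N_j$ put
\[
p_j:=\frac{j^4}{N_j\log N_j},\qquad n_j:=\lceil j^2/p_j\rceil .
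\]
We take $N_j$ so large that $p_jN_j(1+\phi(N_j))\le2^{-j}$ and $jn_j\le2N_j(\log N_j)/j$. Then $|\cA(jn_j)|\le N_j^{0.1N_j}$ by \eqref{eq:count}.

There are $N^{N/2}2^{-O(N)}$ non-isomorphic cubic graphs on $N$ vertices whose Cheeger constant exceeds an absolute positive constant \citep{Bollobas}. These graphs have a uniform spectral gap, so their effective resistances are uniformly bounded. A given graph with at least $0.9N$ vertices is an induced subgraph of at most $N^{0.3N}$ cubic graphs on $N$ vertices. So if $N_j$ is large, one of these expanders, $X_j$, has $N_j$ vertices and has no induced subgraph on $0.9N_j$ or more vertices in $\cA(jn_j)$.

Independently at each site of the 3-regular tree, attach by an edge a copy of $X_j$ with probability $p_j$, and nothing otherwise. Choose the root as in Proposition~\ref{pr:forb} to obtain $\mu\in\cE$. The steps along tree edges form a simple random walk on the tree, independent of the beads. Given this walk and the beads, a stay at a site whose bead has $N$ vertices lasts $O(1+N)$ steps on average, wherever it starts. This follows from the commute time identity and the bound on resistances; for these electrical facts see \citet[Chapter~2]{LP}.

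The sample is determined by the starting position, the $n$ steps, and the indices of the beads at $O(n)$ sites, which can be written in unary. So $-\log P_n(S_n)=O(n)$ a.s., by the law of large numbers and \eqref{eq:barron}.

If $\tau<\infty$, then $\tau$ is at most the total length of the stays up to the last visit to the starting site. The number of these stays has finite mean and is independent of the beads. Every site, including the starting one, carries $X_j$ with probability $O(p_jN_j)$. Since $\phi$ is subadditive and concave,
\[
\Ex[\phi(\tau);\tau<\infty]=O\Big(1+\sum_jp_jN_j\phi(N_j)\Big)<\infty .
\]

An excursion from a site into its bead hits any given vertex of the bead with probability bounded below, again by the bound on resistances. The walk makes any fixed number of excursions in a row with probability bounded below. So there is an absolute $c>0$ such that, with probability at least $c$, a stay visits $90\%$ of the bead. In $\lceil j/p_j\rceil$ steps the tree walk visits a number of sites of order $j/p_j$, with probability tending to 1. After the first stay, these steps take $O(j/p_j)=o(n_j)$ units of time on average. Hence, with probability tending to 1, $S_{n_j}$ contains an induced subgraph of $X_j$ on at least $0.9N_j$ vertices. As $|S_{n_j}|\le jn_j$ for large $j$, it follows that $\Prob(L(S_{n_j})>jn_j)\to1$.
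\end{proof}

\section{Discussion}
Unlike a time series over a finite alphabet, a stationary graph of bounded degree cannot be compressed optimally on the basis of stationarity alone. For representative samples the only obstacle is that the graphs may be too numerous to be stored at a finite rate. Once this is excluded, the entropy exists, it does not depend on how the sample is taken, and one code attains it. In the examples above the required assumption is a qualitative one, such as planarity or polynomial growth.

Several questions are left open. For {\bf random-walk samples} we have sufficient conditions and a sharp moment threshold, but no criterion for arbitrary sets of distributions. We also keep the radius $k$ fixed, while \citet{Ryabko} lets it grow with $n$. Other samples with a {\bf large boundary} are not covered. For {\bf unbounded degrees} the cost of describing a seam would have to be estimated anew. Finally, a universal code provides a single measure $2^{-L}$ whose logarithmic loss per vertex is asymptotically that of the true distribution. It would be useful to turn it into an efficient method of {\bf prediction} for a graph that is revealed one vertex at a time.

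\end{document}
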